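# Log-Log or Nearly Log-Squared: A Tail Dichotomy for Empirical DPO-Mix-R with Predetermined Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Under sub-Gaussian gradient noise of scale $\sigma$, empirical DPO-Mix-R is known to reach root-mean-square (RMS) error $O(\sigma)$ in $O(\log\log(1/\sigma))$ steps. This note determines the limits of that guarantee. We consider the last iterate in a tabular bandit with at least three actions, worst-case rewards in $[0,1]$, and learning rates fixed in advance without knowledge of the rewards.

For i.i.d. noise $\sigma\xi$, where $\xi$ has a fixed centered law with finite variance, there are only two possibilities. If $\mathbb E[\|\xi\|^2;\|\xi\|>u]=O(1/\log\log u)$, then $\log_2\log(1/\sigma)+3$ steps suffice. Otherwise every schedule needs $(\log(1/\sigma))^{2-o(1)}$ steps along a sequence $\sigma\to0$. For worst-case finite-variance noise, we find the trade-off between horizon and pair-averaged mean squared error up to an additive $O(\sigma^2)$. We also show that the log-log horizon is optimal to leading order among schedules with normalized rates at most $\log(1/\sigma)$.

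**Summary of the results.** Write $\ell=\log(1/\sigma)$. Shi, Zhou and Du [1] reach RMS error $O(\sigma)$ in $O(\ell)$ steps, and the refinement [2] reduces this to $O(\log\ell)$. Both assume sub-Gaussian noise. Neither gives a lower bound for DPO-Mix-R, since the lower bound in [1] concerns the uniform sampler. In the setting above we prove three theorems.

1. No schedule with normalized rates at most $\ell$ improves on $(1-o(1))\log_2\ell$ steps, even without noise (Theorem 1).
2. If only the variance of the noise is bounded, the best worst-case pair-averaged mean squared error after $T\ge2\log_2\ell+8$ steps is
$$\sigma^2\left(\frac12\log_2\Big(1+\frac{\ell^2}{T}\Big)+O(1)\right)$$
(Theorem 2). At a log-log horizon the RMS floor is therefore of order $\sigma\sqrt{\log\ell}$. Reaching $O(\sigma)$ takes $\Theta(\ell^2)$ steps (Corollary 1).
3. For a fixed noise law, the tail condition in the abstract is necessary and sufficient for a log-log horizon. When it fails, the horizon is $\ell^{2-o(1)}$ along a sequence (Theorem 3).

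Theorems 2 and 3 allow arbitrarily large rates. Their proofs turn on the sum $S$ of the squared rates. Rare jumps of the noise cost $\sigma^2S$ in mean square, while the exact dynamics can gain only $O(2^S\sqrt T)$ digits of accuracy. The second fact is the main technical step (Proposition 1).

## 1 Setup and notation

There are $A\ge3$ actions, with rewards $r(a)\in[0,1]$. Let $s(y)=(1+e^{-y})^{-1}$. We regard vectors $v\in\mathbb R^A$ modulo constants, write $v_{ab}=v(a)-v(b)$, and set

$$\|v\|_\infty:=\max_{a,b}|v_{ab}|,\qquad \|v\|^2:=\frac1{A(A-1)}\sum_{a\ne b}v_{ab}^2 .$$

On sum-zero vectors, $\|v\|^2=\frac2{A-1}\sum_a v(a)^2$. Hence $\|v\|\le\|v\|_\infty\le\sqrt A\,\|v\|$.

The error vector is

$$x_t(a):=r(a)-\beta\log\frac{\pi_{\theta^{(t)}}(a)}{\pi_{\rm ref}(a)},$$

and the pairwise error of [1, 2] is $\delta_t(a,b)=(x_t)_{ab}$. Thus

$$\mathbb E\|x_T\|^2\le\max_{a,b}\mathbb E\,\delta_T(a,b)^2\le A\,\mathbb E\|x_T\|^2. \tag{1}$$

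A *schedule* is a deterministic sequence $\eta_0,\dots,\eta_{T-1}\ge0$ with $T\ge1$. It may depend on $A$, $\sigma$ and $T$, but not on $r$. Step $t$ uses learning rate $\eta_t/(\beta^2A)$, so the DPO-Mix-R guarantees of [1, 2] concern the *unit schedule* $\eta_t\equiv1$.

DPO-Mix-R gives the pair $(a,b)$ the weight $1/s'(r_{ab})$. Started from $\pi_{\rm ref}$, its empirical update is

$$x_{t+1}=x_t-\eta_t\Psi(x_t)+\eta_t\nu_t,\qquad x_0=r, \tag{2}$$

where

$$\Psi(x)(a):=\frac1A\sum_b h(r_{ab},x_{ab}),\qquad h(d,u):=\frac{s(d)-s(d-u)}{s'(d)}.$$

Here $\nu_t$ is the centered gradient error divided by $\beta A$. Let $\mathcal F_t$ contain the randomness before step $t$. We call the noise *admissible* if

$$\mathbb E[\nu_t\mid\mathcal F_t]=0,\qquad \mathbb E[(\nu_t)_{ab}^2\mid\mathcal F_t]\le\sigma^2\quad\text{for all }t,a,b.$$

These are conditions (9) and (11) of [2], with a constant absorbed into $\sigma$. We write $\bar x_t$ for the solution of (2) with zero noise.

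For a schedule, put $\hat\eta_t=\min(\eta_t,1)$ and

$$S:=\sum_t\eta_t^2,\qquad \hat S:=\sum_t\hat\eta_t^2,\qquad \Lambda:=\prod_t\max(1,2\eta_t-1).$$

Since $\log(2\eta-1)\le\eta^2-1$ for $\eta\ge1$,

$$\log\Lambda\le S-\hat S. \tag{3}$$

Constants are absolute unless a statement fixes further parameters.

## 2 The exact-gradient map

Let $F_\eta(x):=x-\eta\Psi(x)$ and $g(d,u):=u-h(d,u)$. The quadratic bound in part (c) below is the one used in [1, 2].

**Lemma 1** (Drift and contraction)**.** *For every reward vector:*

*(a) $\|\Psi(x)\|\le8$ for all $x$.*

*(b) In the norm $\|\cdot\|$, the map $F_\eta$ is $\max(1,2\eta-1)$-Lipschitz, and $F_1$ is $\frac12$-Lipschitz on $\{\|x\|_\infty\le1\}$.*

*(c) $\|F_1(x)\|_\infty\le\frac12\|x\|_\infty^2$. If $\eta\le1$ and $\|x\|_\infty\le1$, then $\|F_\eta(x)\|_\infty\le(1-\eta/2)\|x\|_\infty$.*

*Proof.* Let $|d|\le1$. Then $|h(d,u)|\le1+e^{|d|}<4$, which gives (a). Moreover,

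$$\partial_uh(d,u)=\frac{s'(d-u)}{s'(d)}\in(0,2),\qquad |\partial_uh(d,u)-1|\le\frac{\sup|s''|}{s'(1)}|u|\le\frac{|u|}2 .$$

The Jacobian of $\Psi$ is the graph Laplacian with symmetric weights $\partial_uh(r_{ab},x_{ab})/A$. On sum-zero vectors, the Laplacian with weights $1/A$ is the identity. The Jacobian therefore has eigenvalues in $[0,2]$ on that space, and in $[\frac12,\frac32]$ when $\|x\|_\infty\le1$. This proves (b).

Modulo constants, $F_1(x)(a)=A^{-1}\sum_bg(r_{ab},x_{ab})$, and $|g(d,u)|\le u^2/4$. This gives the first bound in (c). The second follows from $F_\eta(x)=(1-\eta)x+\eta F_1(x)$. □

## 3 An exact-gradient lower bound for every schedule

A well-chosen rate can cancel the error for a particular reward vector. We therefore follow a whole interval of rewards and track the largest error on it.

**Lemma 2** (Digits gained in one step)**.** *Let $v:[0,\rho]\to[-1,1]$ be continuous, with $v(0)=0$ and $M:=\max|v|>0$. On $(0,\rho]$ let*

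$$v^+=v\,(1-\eta+\eta\kappa v),$$

*where $\eta\ge0$ and the real function $\kappa$ satisfies $|\kappa v|\le1$ and $k/2\le|\kappa|\le2k$ for some number $k\ge1/12$. Then $M^+:=\sup|v^+|$ satisfies*

$$\log\frac1{M^+}\le2^{\hat\eta^2}\log\frac1M+40\hat\eta,\qquad \hat\eta=\min(\eta,1).$$

*Proof.* If $\eta\le1/4$, then $M^+\ge(1-2\eta)M\ge e^{-4\eta}M$, which suffices.

Let $\eta>1/4$. Put $\epsilon=|1-\eta|$ and $b=\eta kM\ge M/48$. If $b\ge4\epsilon$, evaluating at a maximum of $|v|$ gives $M^+\ge M(b/2-\epsilon)\ge Mb/4$.

If $b<4\epsilon$, the intermediate value theorem gives a point where $|v|=M/16$. At that point $|\eta\kappa v|\le b/8<\epsilon/2$, so $M^+\ge M\epsilon/32$.

In both cases $M^+\ge M\max(\epsilon,b)/128\ge M\max(\epsilon,M)/6144$. With $n=\log(1/M)$, this gives

$$\log(1/M^+)\le n+\min\{n,\log(1/\epsilon)\}+8.8 .$$

The claim follows if $\eta\ge1$. If $1/4<\eta<1$, put $\omega=2-2^{\eta^2}\in(0,1)$. The mean value theorem gives $\omega\le3\epsilon$, and hence

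$$\min\{n,\log(1/\epsilon)\}\le(1-\omega)n+\omega\log(1/\epsilon)\le(1-\omega)n+3/e .$$

Therefore $\log(1/M^+)\le2^{\eta^2}n+10$, and $10\le40\eta$. □

We use two families of rewards, each parametrized by $d\in[0,\frac14]$ and labelled by a number $p$.

- For $p=0$, give $\lfloor A/2\rfloor$ actions reward $\frac12+d$, and give the others reward $\frac12$.
- For $p=p_*:=2\lfloor A/3\rfloor/A\in[\frac25,\frac23]$, give $\lfloor A/3\rfloor$ actions reward $\frac12+d$, equally many reward $\frac12-d$, and the others reward $\frac12$.

Because $h(-d,-u)=-h(d,u)$, the exact error takes the values $(u_t,0)$, respectively $(u_t,-u_t,0)$, on these groups, where

$$u_0=d,\qquad u_{t+1}=(1-\eta_t)u_t+\eta_tg_p(d,u_t), \tag{4}$$

$$g_p(d,u):=(1-p)g(d,u)+\frac p2\,g(2d,2u).$$

Each group has at most $2A/3$ actions, so $\|\bar x_t\|\ge|u_t|/2$.

The identity

$$h(d,u)=\frac{2\tanh(u/2)}{1-\tanh(d/2)\tanh(u/2)}$$

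shows that $g_p$ is holomorphic near the polydisc $|d|,|u|\le\frac14$, odd in $(d,u)$, and divisible by $u^2$. Its expansion is $g_p=w_3P_3+w_5P_5+\cdots$, with $w_3=1+3p$, $w_5=1+15p$ and

$$P_3(d,u)=\frac{u^2(u-3d)}{12},\qquad P_5(d,u)=-\frac{u^5}{120}+\frac{du^4}{24}-\frac{d^2u^3}{16}+\frac{d^3u^2}{48}.$$

In particular, uniformly in $p$,

$$g_p=u^2G_p,\qquad G_p(d,u)=\frac{w_3}{12}(u-3d)+O\big((|d|+|u|)^3\big). \tag{5}$$

Set $v_t(d):=d\,u_t(d)$. For $d>0$, recursion (4) becomes

$$v_{t+1}=v_t(1-\eta_t+\eta_t\kappa_tv_t),\qquad \kappa_t(d):=G_p(d,u_t(d))/d. \tag{6}$$

This is the form required by Lemma 2, except when long steps bring $u_t$ close to $3d$ and $\kappa_t$ degenerates. The second family is needed for that case.

**Proposition 1** (Digits gained by a schedule)**.** *There is an absolute constant $C_0$ such that, for every $A\ge3$ and every schedule, some reward vector satisfies*

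$$\log\frac1{\|\bar x_T\|}\le C_0\,2^{\hat S}\big(\sqrt T+\log\Lambda\big)\le2C_0\,2^S\sqrt T. \tag{7}$$

*Proof.* The second inequality follows from (3) and $1+y\le2\cdot2^y$. For the first, take a large absolute constant $C_1$ and put

$$Q:=C_1T\Lambda,\qquad \rho:=Q^{-4},\qquad \lambda_t:=\prod_{j<t}(1-\eta_j).$$

Every $\eta_t$ is at most $\Lambda$, and so is every product of factors $|1-\eta_j|$ over distinct indices. For each family, let $M_t:=\max_{[0,\rho]}|v_t|$ and $n_t:=\log(1/M_t)$.

*Step 1: linear approximation.* We claim that, for complex $|d|\le\rho$ and $t\le T$,

$$|u_t(d)-\lambda_td|\le Q^5|d|^3\le Q^{-3}|d|. \tag{8}$$

This holds at $t=0$. If it holds before time $t$, then $|u_j|\le2\Lambda|d|\le\frac14$ for $j<t$. Unrolling (4) and using (5),

$$|u_t-\lambda_td|\le\sum_{j<t}\eta_j\,|g_p(d,u_j)|\prod_{j<i<t}|1-\eta_i|\le CT\Lambda^5|d|^3,$$

which proves (8). Thus $u_t$ is odd, holomorphic and bounded by $1$ on this disc. By Cauchy's estimate, its $j$th Taylor coefficient has modulus at most $\rho^{-j}$.

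*Step 2: regular times.* Call $t<T$ *regular* if $|\lambda_t-3|\ge1$. By (5) and (8), on $(0,\rho]$ we have

$$\kappa_t=\frac{w_3}{12}(\lambda_t-3)+O(Q^{-3}),\qquad |\kappa_tv_t|=|u_tG_p(d,u_t)|\le1 .$$

At a regular time with $M_t>0$, Lemma 2 applies to either family with $k=w_3|\lambda_t-3|/12$. It gives

$$n_{t+1}\le2^{\hat\eta_t^2}n_t+40\hat\eta_t. \tag{9}$$

*Step 3: exceptional times.* Suppose that $|\lambda_t-3|<1$. We show that

$$M_{t+1}\ge\rho^{33}\quad\text{for at least one of the two families.} \tag{10}$$

Comparing coefficients in (4) gives, for every $j$,

$$u_j(d)=\lambda_jd+w_3\alpha_jd^3+(w_3^2\mu_j+w_5\gamma_j)d^5+\cdots,$$

where $\alpha_0=\mu_0=\gamma_0=0$ and

$$\begin{aligned}
\alpha_{j+1}&=(1-\eta_j)\alpha_j+\eta_jP_3(1,\lambda_j),\\
\mu_{j+1}&=(1-\eta_j)\mu_j+\eta_j\alpha_j\,\partial_uP_3(1,\lambda_j),\\
\gamma_{j+1}&=(1-\eta_j)\gamma_j+\eta_jP_5(1,\lambda_j).
\end{aligned}$$

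These sequences do not depend on $p$. Unrolling them gives $|\alpha_t|,|\gamma_t|\le CT\Lambda^7\le Q^7$.

If $|1-\eta_t|\ge Q^{-8}$, then $|\lambda_{t+1}|\ge Q^{-8}=\rho^2$. Suppose instead that $|1-\eta_t|<Q^{-8}$. On $[2,4]$, the polynomial $P_3(1,\cdot)$ vanishes only at $3$, whereas $P_5(1,3)=-3/20$. Hence

$$c_1:=\min_{\lambda\in[2,4]}\max\{|P_3(1,\lambda)|,|P_5(1,\lambda)|\}>0,$$

and so

$$\max\{|\alpha_{t+1}|,|\gamma_{t+1}|\}\ge c_1/2-1/Q\ge c_1/4 .$$

The cubic coefficient of $u_{t+1}$ has modulus at least $|\alpha_{t+1}|$. Let $b_0$ and $b_*$ be its quintic coefficients in the two families. With $w_3,w_5$ evaluated at $p_*$,

$$b_*-w_3^2b_0=(w_5-w_3^2)\gamma_{t+1}=9p_*(1-p_*)\gamma_{t+1}.$$

Since $9p_*(1-p_*)\ge2$ and $w_3^2\le9$, we get $\max\{|b_0|,|b_*|\}\ge|\gamma_{t+1}|/5$.

In every case, for one of the families, $u_{t+1}$ has a Taylor coefficient of order at most five with modulus at least $\rho^2$. Let $\Pi$ be its Taylor polynomial of degree five, and put $R=\rho^5$. Rescaling to $[0,1]$ and using equivalence of norms on polynomials of degree at most six,

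$$\max_{0\le d\le R}|d\,\Pi(d)|\ge c\rho^2R^6=c\rho^{32}.$$

On the same interval, Step 1 gives

$$|v_{t+1}(d)-d\,\Pi(d)|\le\sum_{j\ge7}\rho^{-j}R^{j+1}\le2\rho^{33}.$$

For large $C_1$, these bounds imply (10).

*Step 4: summation.* If there is an exceptional time, let $t_0-1$ be the last one and choose the family given by (10). Otherwise take $t_0=0$ and $p=0$, for which $M_0=\rho^2$. In both cases $n_{t_0}\le132\log Q$, and (9) holds for $t_0\le t<T$.

Write $\hat S_t=\sum_{j<t}\hat\eta_j^2$. Multiplying (9) by $2^{-\hat S_{t+1}}$ and summing gives

$$2^{-\hat S}n_T\le132\log Q+40\sum_{t<T}\hat\eta_t2^{-\hat S_{t+1}}.$$

By Cauchy–Schwarz, the last sum is at most

$$\sqrt T\Big(\sum_t\hat\eta_t^24^{-\hat S_{t+1}}\Big)^{1/2}\le\sqrt T\Big(\int_0^\infty4^{-y}\,dy\Big)^{1/2}\le\sqrt T .$$

Finally, $\log Q\le C\sqrt T+\log\Lambda$, and $\|\bar x_T\|\ge M_T/2$ at a value of $d$ that maximizes $|v_T|$. This proves (7). □

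*Remark 1* (Long steps). Long steps accelerate gradient descent on smooth strongly convex functions [6], so they cannot be dismissed in advance. See [7] for a lower bound on stepsize-based acceleration. Proposition 1 concerns a different regime, in which the objective is prescribed and the unit schedule already converges quadratically.

## 4 Empirical noise and rare jumps

The first estimate is the standard second-moment recursion of stochastic approximation.

**Lemma 3** (Distance to the exact trajectory)**.** *For admissible noise, $\mathbb E\|x_T-\bar x_T\|^2\le\sigma^2\Lambda^2S$.*

*Proof.* Let $z_t=x_t-\bar x_t$. Conditional centering and Lemma 1(b) give

$$\mathbb E[\|z_{t+1}\|^2\mid\mathcal F_t]\le\max(1,2\eta_t-1)^2\|z_t\|^2+\eta_t^2\sigma^2.$$

Iterate from $z_0=0$. □

For $T\ge4\ell$, the constant schedule $\eta_t=4\ell/T$ has $\|\bar x_T\|\le\sigma^2$ by Lemma 1(c). For all rewards and all admissible noise, it therefore achieves

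$$\sqrt{\mathbb E\|x_T\|^2}\le\sigma^2+\frac{4\ell}{\sqrt T}\,\sigma. \tag{11}$$

With the unit schedule, only the variance carried by large jumps accumulates.

**Lemma 4** (Small jumps are forgotten)**.** *Use the unit schedule and admissible noise. If $\mathbb E[\|\nu_t\|_\infty^2;\|\nu_t\|_\infty>\frac12]\le\chi\sigma^2$ for every $t$, then*

$$\mathbb E\|x_T-\bar x_T\|^2\le\sigma^2\big(\tfrac43+9\chi T+2\chi\sigma^2T^2\big).$$

*Proof.* Let $\tau$ be the first $t$ with $\|\nu_t\|_\infty>\frac12$. Then $\{\tau\ge t\}\in\mathcal F_t$ and $\mathbb P(\tau<t)\le4t\chi\sigma^2$. With $z_t=x_t-\bar x_t$, set

$$a_t=\mathbb E[\|z_t\|^2;\tau\ge t],\qquad b_t=\mathbb E[\|z_t\|^2;\tau<t].$$

On $\{\tau\ge t\}$, Lemma 1(c) gives $\|x_t\|_\infty,\|\bar x_t\|_\infty\le1$. By Lemma 1(b),

$$a_{t+1}\le\mathbb E[\|z_{t+1}\|^2;\tau\ge t]\le a_t/4+\sigma^2,$$

so $a_T\le4\sigma^2/3$.

On $\{\tau=t\}$, Lemma 1(c) gives $\|z_{t+1}\|\le1+\|\nu_t\|_\infty\le3\|\nu_t\|_\infty$. On $\{\tau<t\}$ we use the conditional inequality in the proof of Lemma 3. Together these give

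$$b_{t+1}\le b_t+4t\chi\sigma^4+9\chi\sigma^2 .$$

Sum over $t$ and add $a_T$. □

In the other direction, a sufficiently large jump cannot be repaired, because the drift is bounded.

**Lemma 5** (Large jumps persist)**.** *Fix any reward vector and any schedule.*

*(a) The supremum of $\mathbb E\|x_T\|^2$ over admissible i.i.d. noise is at least $\sigma^2S$.*

*(b) Let $\nu_t=\sigma\xi_t$ be admissible and i.i.d., and put $\phi(u):=\mathbb E[\|\xi_0\|^2;\|\xi_0\|>u]$. If $S\ge1$ and $\sigma\le\frac12$, then*

$$\mathbb E\|x_T\|^2\ge\frac{\sigma^2S}{16}\,\phi\Big(\frac{30T}\sigma\Big).$$

*Proof.* Put $X_t=\eta_t\nu_t$. By (2) and Lemma 1(a),

$$\Big\|x_T-\sum_tX_t\Big\|\le D:=1+8\sum_t\eta_t. \tag{12}$$

(a) Take $\nu_t=\sigma\zeta_t\sqrt{A/2}\,\mathbf 1_{J_t}$, with all $J_t,\zeta_t$ independent. Here $J_t$ is a uniform action, and $\zeta_t$ equals each of $\pm q^{-1/2}$ with probability $q/2$ and is zero otherwise. Every pairwise difference has variance $\sigma^2$, and $\|\nu_t\|=\sigma|\zeta_t|$. Restricting to the events on which exactly one $\zeta_t$ is nonzero,

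$$\mathbb E\|x_T\|^2\ge(1-q)^{T-1}\sum_t\big(\eta_t\sigma-D\sqrt q\big)_+^2. \tag{13}$$

Let $q\to0$.

(b) Put $U=20\sqrt{TS}$, and note that $D\le9\sqrt{TS}$. Let $\mathcal E_t$ be the event that $\|X_j\|\le U$ for all $j\ne t$ and $\|\sum_{j\ne t}X_j\|\le\sqrt S$. This event is independent of $X_t$, and Chebyshev's inequality gives $\mathbb P(\mathcal E_t^c)\le2\sigma^2\le\frac12$.

The events $\mathcal E_t\cap\{\|X_t\|>U\}$ are disjoint. On the $t$th one, (12) gives $\|x_T\|\ge\|X_t\|/2$. Therefore

$$\mathbb E\|x_T\|^2\ge\frac{\sigma^2}8\sum_{t:\eta_t>0}\eta_t^2\,\phi\Big(\frac U{\sigma\eta_t}\Big).$$

The indices with $\eta_t^2\ge S/(2T)$ carry at least half of $S$, and each of them satisfies $U/\eta_t\le30T$. Since $\phi$ is nonincreasing, the claim follows. □

*Remark 2* (Earlier rare-jump arguments). Rare shocks are an established way to prove lower bounds for SGD. They appear in the high-probability bounds of [3, 4] and the almost-sure bounds of [5]. In particular, Theorem 3.3 of [4] compares a bounded drift with a weighted noise sum, as (12) does. Those results choose a hard objective and noise together. Here the loss is prescribed, and combining the jump estimate with Proposition 1 classifies every fixed finite-variance noise law.

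*Remark 3* (Fourth-moment stability is not enough). Fix $A$, use the unit schedule with $T\le\ell^2$, and take $q=\sigma^3$ in (13). Then $\mathbb E\|x_T\|^2\ge(1-o(1))T\sigma^2$. On the other hand, Lemma 1(b) gives $\|x_t\|\le1+\sum_{j<t}\|\nu_j\|$, whose $L^4$ norm is at most $1+T\sigma^{1/4}$. The fourth moments are thus bounded uniformly in $\sigma$, as Assumption 1 of [2] requires. That assumption cannot replace a tail condition.

## 5 Main theorems

Throughout this section, $\sigma$ is sufficiently small. In Theorems 1 and 2 and Lemma 6, the threshold is absolute.

**Theorem 1** (The log-log horizon is optimal)**.** *Let $A\ge3$. There is an absolute constant $C$ with the following property. Suppose a schedule satisfies one of these conditions:*

*(a) all $\eta_t\le\ell$, and $T\le\log_2\ell-3\log_2\log\ell$;*

*(b) all $\eta_t\le1$, and $T\le\log_2\ell-C$.*

*Then some reward vector has $\sqrt{\mathbb E\|x_T\|^2}\ge\sqrt\sigma$ under every admissible noise, including zero noise.*

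*Proof.* In case (a), $\log\Lambda=O(\log^2\ell)$ and $2^{\hat S}\le2^T\le\ell/\log^3\ell$. Proposition 1 gives a reward vector with $\|\bar x_T\|\ge\exp(-O(\ell/\log\ell))\ge\sigma^{1/4}$.

In case (b), use the family $p=0$ on $[0,\rho]$, where $\rho$ is now a small absolute constant. Lemma 1(c) gives $|u_t(d)|\le d$. By (5), the recursion (6) then has $\frac18\le|\kappa_t|\le\frac12$ and $|\kappa_tv_t|\le1$. Lemma 2 with $k=\frac14$ yields $n_{t+1}\le2n_t+40$, so $n_T=O(2^T)$. For large $C$, some reward vector again has $\|\bar x_T\|\ge\sigma^{1/4}$.

In both cases, Lemma 3 bounds the RMS distance from $x_T$ to $\bar x_T$ by $\sigma\exp(O(\log^2\ell))\le\sigma^{3/4}$. The triangle inequality in $L^2$ finishes the proof. □

The remaining lower bounds use Proposition 1 in the following form.

**Lemma 6** (The cost of accuracy)**.** *Suppose a schedule has $S\le\ell/4$, and that for each reward vector some admissible noise gives $\mathbb E\|x_T\|^2\le\sigma^{3/2}$. Then*

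$$2^S\sqrt T\ge\frac{\ell}{4C_0}.$$

*Proof.* By (3), $\Lambda\le\sigma^{-1/4}$. Lemma 3 then gives $\|\bar x_T\|\le\sigma^{3/4}(1+\sqrt\ell)\le\sqrt\sigma$ for every reward vector. Compare this with (7). □

**Theorem 2** (The finite-variance trade-off)**.** *Define*

$$V(T,\sigma):=\frac1{\sigma^2}\ \inf_{\eta\in[0,\infty)^T}\ \sup_{r,\ \text{admissible }\nu}\ \mathbb E\|x_T\|^2 .$$

*For every $A\ge3$ and $T\ge2\log_2\ell+8$,*

$$\left|V(T,\sigma)-\frac12\log_2\Big(1+\frac{\ell^2}T\Big)\right|\le C,$$

*where $C$ is absolute.*

*Proof.* Let $L=\max\{0,\log_2(\ell/\sqrt T)\}$. This differs from $\frac12\log_2(1+\ell^2/T)$ by at most $\frac12$.

For the lower bound, fix a schedule and write $\sigma^2V_\eta$ for its worst-case error. If $V_\eta>\ell/4$, then $V_\eta\ge L$. Otherwise Lemma 5(a) gives $S\le V_\eta\le\ell/4$, and Lemma 6 applies. Hence $V_\eta\ge S\ge L-O(1)$.

For the upper bound, use a warm-up schedule. First take $m=\lceil T/2\rceil$ steps of size $m^{-1/2}$. Then take

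$$k=\max\big\{0,\lceil\log_2(4\ell/\sqrt m)\rceil\big\}$$

unit steps, and set the remaining rates to zero. This fits within the horizon because $k\le\log_2\ell+3\le\lfloor T/2\rfloor$.

By Lemma 1(c), the first phase brings $\|\bar x_t\|_\infty$ to at most $e^{-\sqrt m/2}$, and each unit step squares this bound. Thus $\|\bar x_T\|\le e^{-2^k\sqrt m/2}\le\sigma^2$. Since $S=k+1$ and $\Lambda=1$, Lemma 3 gives

$$V(T,\sigma)\le(\sqrt{k+1}+\sigma)^2\le k+2\le L+6 .$$

□

We now fix the law of the noise and use the worst-pair criterion of [1, 2]. Let $\xi$ be a centered random vector with $\mathbb E\xi_{ab}^2\le1$ for all $a,b$, and let the $\nu_t$ be independent copies of $\sigma\xi$. Define $H_B(\sigma)$ as the least length of a schedule for which

$$\sqrt{\mathbb E\,\delta_T(a,b)^2}\le B\sigma\qquad\text{for all rewards and all }a,b.$$

The schedule may depend on the law of $\xi$.

**Theorem 3** (Tail dichotomy)**.** *Fix $A\ge3$ and $\xi$, and let $\phi(u)=\mathbb E[\|\xi\|^2;\|\xi\|>u]$.*

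*(a) If $\limsup_{u\to\infty}\phi(u)\log\log u<\infty$, then for some $B$ and all small $\sigma$,*

$$H_B(\sigma)\le\log_2\ell+3 .$$

*The unit schedule achieves this bound.*

*(b) Otherwise, for every $B>0$,*

$$\limsup_{\sigma\to0}\frac{\log H_B(\sigma)}{\log\ell}=2 .$$

*If $\phi(u)\log\log u\to\infty$, the limit superior is a limit.*

*Proof.* (a) Take $T=\lceil\log_2\ell\rceil+2$ unit steps. Lemma 1(c) gives $\|\bar x_T\|_\infty\le2^{1-2^T}\le\sigma$. Lemma 4 applies with

$$\chi=A\,\phi\Big(\frac1{2\sqrt A\,\sigma}\Big)=O\Big(\frac1{\log\ell}\Big).$$

Thus $\chi T=O(1)$ and $\mathbb E\|x_T\|^2=O(\sigma^2)$, uniformly in the rewards. Now apply (1).

(b) By (1) and (11), $H_B(\sigma)=O(\ell^2)$. For the lower bound, take any sequence $u\to\infty$ along which $\phi(u)\log\log u\to\infty$, and set $\sigma=u^{-1/2}$. Along this sequence $1/\phi(\sigma^{-2})=o(\log\ell)$.

Consider a schedule that meets the target in $T\le\ell^2$ steps. Eventually $30T/\sigma\le\sigma^{-2}$, so (1) and Lemma 5(b) imply

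$$S\le\max\Big\{1,\frac{16B^2}{\phi(\sigma^{-2})}\Big\}=o(\log\ell).$$

Lemma 6 now gives $T\ge4^{-S}\ell^2/(4C_0)^2=\ell^{2-o(1)}$. If $\phi(u)\log\log u\to\infty$, this argument applies to every sequence $\sigma\to0$. □

Case (a) holds whenever $\mathbb E[\|\xi\|^2\log\log(3+\|\xi\|)]<\infty$, so it requires no moment of order above two. For an example of case (b), add noise to one coordinate only, using a rescaled symmetric variable with density proportional to

$$|y|^{-3}(\log|y|)^{-1}(\log\log|y|)^{-3/2},\qquad |y|\ge3 .$$

Its variance is finite, and $\phi(u)\asymp(\log\log u)^{-1/2}$.

**Corollary 1** (A log-squared horizon)**.** *Fix $A\ge3$ and $B>0$. The shortest schedule with worst-pair RMS error at most $B\sigma$, for all rewards and all admissible noise, has length $\Theta(\ell^2)$.*

*Proof.* The upper bound follows from (1) and (11). For the lower bound, Lemma 5(a) forces $S\le B^2$, and Lemma 6 gives $T\ge4^{-B^2}\ell^2/(4C_0)^2$. □

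*Remark 4* (Comparison with uniform sampling). The uniform sampler of [1] replaces $1/s'(d)$ by $4$. Then $\partial_uh\in(0,1]$, so Lemma 3 still holds. For $\|x\|_\infty\le1$ and $\eta\le1$, an exact step multiplies $x$ by a stochastic matrix whose entries are at least $4s'(2)\eta/A\ge0.4\eta/A$. It therefore contracts $\|x\|_\infty$ by a factor $1-0.4\eta$, and the constant rate $5\ell/T$ meets the target of Corollary 1 with $T=O(\ell^2)$. Under this worst-case criterion, DPO-Mix-R saves at most a constant factor over uniform sampling.

The same obstruction arises from actual preference labels when the samples carry random weights.

**Corollary 2** (Weighted minibatches)**.** *Fix $A\ge3$ and $B>0$. At each step, average the gradients of $N$ fresh Bradley–Terry comparisons drawn from the DPO-Mix-R sampler. Multiply each gradient by an independent weight with a common law $W\ge0$, where $\mathbb EW=1$ and $\mathbb EW^2\le2$. A schedule with worst-pair RMS error at most $B/\sqrt N$, for all rewards and all such weight laws, has length $\Omega(\log^2N)$.*

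*Proof.* Let $w=\sum_{a,b}1/s'(r_{ab})$. A sampled pair $(a,b)$ with label $Y\sim\mathrm{Bernoulli}(s(r_{ab}))$ gives the unbiased estimate

$$Z=\frac w{2A}\big(Y-s(r_{ab}-x_{ab})\big)(\mathbf 1_a-\mathbf 1_b)$$

of $\Psi(x)$. It is bounded uniformly in $x$, so the weighted minibatch noise is admissible with $\sigma^2=C_A/N$. The variance of the label also gives $\mathbb E\|Z\|^2\ge c_A>0$, uniformly in $x$.

Take $W=1-\sqrt q+q^{-1/2}\,\mathrm{Bernoulli}(q)$. With probability $q(1-q)^{NT-1}$, the $j$th weight of step $t$ is the only large one. On that event,

$$\|x_T\|\ge\frac{\eta_t\|Z_{t,j}\|}{N\sqrt q}-D',$$

where $D'$ does not depend on $q$. Summing over these disjoint events and letting $q\to0$ shows that the worst-case mean squared error is at least $c_AS/N$. Hence $S\le B^2/c_A$, and Lemma 6 applies. □

*Remark 5* (Scope). The finite-variance lower bounds come from rare events, so they concern RMS error and not the error at a fixed confidence level. They apply to the update (2) with predetermined rates. Clipping, projection, and rates that depend on the rewards or on observed gradients are not covered.

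## References

[1] Ruizhe Shi, Runlong Zhou, and Simon S. Du. The crucial role of samplers in online direct preference optimization. *International Conference on Learning Representations*, 2025.

[2] Claude Opus 4.8, GPT 5.5, and Ruizhe Shi. An improved analysis of the empirical convergence rate of DPO-Mix-R. Note, June 30, 2026.

[3] Abdurakhmon Sadiev, Marina Danilova, Eduard Gorbunov, Samuel Horváth, Gauthier Gidel, Pavel Dvurechensky, Alexander Gasnikov, and Peter Richtárik. High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. *International Conference on Machine Learning*, 2023.

[4] Ilyas Fatkhullin, Florian Hübler, and Guanghui Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, version of September 2026.

[5] Weiming Ou, Andrea Paudice, and Xiao Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.

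[6] Jason M. Altschuler and Pablo A. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *Journal of the ACM*, 2025.

[7] Jianhao Ma and Yuxin Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
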